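\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,framed,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\ket}[1]{\left|#1\right>}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\QIC}{\mathrm{QIC}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Signals versus Leakage in Memoryless Quantum Appointment Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-mode protocol of Touchette, Lovitz and L\"utkenhaus schedules an appointment over $n$ dates with less leakage than any classical protocol, but it sends many more than $n$ optical signals. We show that this price is unavoidable for memoryless protocols. In these, one register is passed back and forth and is measured before anything more is announced, and the parties keep no private records. We take the register to have constant dimension, or to consist of constantly many modes in coherent states of polynomial energy under linear optics. Measurements have constantly many outcomes.

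For any task, such a protocol with $T$ signals and leakage $\Lambda$ has a classical simulation with leakage $\Lambda+\widetilde O(1+\sqrt{T\Lambda})$. For appointment scheduling, the least leakage is $\widetilde\Theta(n^2/T)$ when $16n\le T\le n^{3/2}$. The lower bound allows any loss, and the upper bound is for an ideal set-up. Our leakage measure does not condition on light that a party has discarded. When nothing is discarded, it is within a factor of two of the quantum information cost, and the trade-off holds for that cost too.
\end{abstract}

\section{Introduction}

Alice and Bob hold calendars $x,y\in\{0,1\}^n$. They want a date $i$ with $x_i=y_i=1$, or the assurance that there is none, and each wants the other to learn as little else as possible. Classically, the leakage must be $\Omega(n)$ bits~\cite{BJKS,Bra}, and about $n$ bits of communication suffice. Sending more does not buy more privacy, beyond a constant factor.

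With light, it does. Touchette, Lovitz and L\"utkenhaus~\cite{TLL} test each date by passing a two-mode coherent state back and forth $r$ times. Each pass moves the state by $O(1/r)$, and the moves add up only on a common date. In an ideal set-up and for $r\le n^{1/3}$, the leakage falls to $\widetilde O(n/r)$ while the number of signals rises to $\Theta(nr)$. The product of the two is still about $n^2$, as it is when Alice just sends her calendar.

The number of signals sets the duration of an experiment. Is this product a feature of one design, or can a better two-mode protocol leak $\sqrt n$ bits using only about $n$ signals? Could some other task offer a better rate of exchange?

We show that, for memoryless protocols on a small register, the rate cannot be improved for any task. Section~\ref{sec:sim} defines this class, which contains the two-mode protocols of Ref.~\cite{TLL}. A protocol in the class with $T$ signals and leakage $\Lambda$ can be replaced by a classical protocol with leakage
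\[
\Lambda+\widetilde O\big(1+\sqrt{T\Lambda}\big).
\]
Here $\widetilde O$ hides powers of $\log(nT)$, and classical messages do not count towards $T$. Thus, to cut the classical leakage $C$ of a task to $C/g$, where $2\le g\le C$, such a protocol needs about $gC$ signals. For appointment scheduling this determines the trade-off up to logarithmic factors. With $\widetilde O(n)$ signals the leakage is $\widetilde\Omega(n)$, and leakage $\widetilde O(\sqrt n)$ takes $\widetilde\Theta(n^{3/2})$ signals.

We measure leakage as is customary for memoryless protocols~\cite{CKL}: each message is charged for what it tells a receiver who knows his own input and the classical transcript. For protocols that discard nothing, this is the quantum information cost $\QIC$ of Refs.~\cite{Tou,TLL} up to a factor of two. For protocols that discard light, $\QIC$ also conditions on the discarded states, and we do not prove the lower bound for that quantity.

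\textbf{Related Works.} For general quantum protocols with $M$ messages, appointment scheduling has information cost $\widetilde\Omega(n/M)$ and $\Omega(\sqrt n)$~\cite{BGKMT}. Yao and Zhou recently removed the logarithmic loss from the first bound~\cite{YZ}. These bounds give only $\Omega(\sqrt n)$ once $n$ signals are allowed. They cannot give more, since a protocol with quantum memory needs only $O(\sqrt n)$ qubits~\cite{AA}.

Chailloux, Kerenidis and Lauri\`ere~\cite{CKL} determined the information cost of bounded-round memoryless protocols for $AND$. They pointed out that the usual reduction from $AND$ to disjointness does not preserve this class. We avoid that obstacle by first making the protocol classical.

For optical protocols, Lovitz and L\"utkenhaus~\cite{LL} traded the number of signals against their dimension in fingerprinting. Marwah and Touchette~\cite{MT} bounded modes against photons in the simultaneous message model, by reduction to qubit protocols, and asked for tighter bounds for coherent states.

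The closest result in form is the compression theorem of Barak, Braverman, Chen and Rao~\cite{BBCR}. It simulates a \emph{classical} protocol with communication $T$ and information $\Lambda$ using $\widetilde O(\sqrt{T\Lambda})$ bits. We take from it the idea of predicting messages and paying only for wrong predictions. Its proof relies on each sender knowing the distribution of her message. Here the state of the register depends on all earlier operations of both parties, and nobody knows it. Our main step is a procedure that estimates this state cheaply. It uses Poisson thinning~\cite{LS}, and it balances costs across scales in the spirit of multilevel Monte Carlo~\cite{Giles}.

\textbf{Organization.} Section~\ref{sec:sim} gives the model, the simulation and its guarantee. Section~\ref{sec:app} applies it to appointment scheduling, and Section~\ref{sec:disc} discusses its limits. Appendix~\ref{app:leak} collects properties of the model, Appendix~\ref{app:sim} analyses the simulation, and Appendix~\ref{app:app} proves the trade-off.

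\section{Classical Simulation Protocol}\label{sec:sim}

Logarithms are in base $2$, and $\Delta(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ is the trace distance. The inputs are $n$-bit strings.

\begin{definition}\label{def:model}
A \emph{memoryless protocol} is a finite protocol tree with a public classical transcript $\tau$. The transcript so far determines which of the following moves comes next.
\begin{itemize}
\item A public coin is appended to $\tau$.
\item One party appends a classical message, whose distribution depends on her input and $\tau$.
\item The parties perform a \emph{run}, whose length $R\ge1$ and first sender are determined by $\tau$. A register starts in a fixed state $\rho_0$. For $t=1,\dots,R$, its holder applies a channel $F_t$ and sends the \emph{signal} $\rho_t=F_t(\rho_{t-1})$ to the other party. The last receiver measures the register and appends the outcome to $\tau$. Each channel and measurement depends only on $\tau$ and on the input of the party applying it.
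\end{itemize}
The output is a function of the final transcript.
\end{definition}

A channel may discard light and inject fresh light. Transmission loss is part of the receiver's next operation, so the lost light counts as part of the signal, as in Ref.~\cite{TLL}. Detector inefficiency and dark counts are part of the measurement.

Let the inputs $(X,Y)$ have distribution $\mu$. Consider a message $C$, which may be a signal, a classical message or an outcome, sent when the transcript is $\tau$. Its cost is $I(X;C|Y,\tau)$ if Bob receives it and $I(Y;C|X,\tau)$ if Alice does. The \emph{leakage} is
\[
\Lambda(\Pi,\mu)=\sum_{\tau}\Pr[\tau\text{ is reached}]\sum_{C\text{ sent at }\tau}\mathrm{cost}(C).
\]
For a classical protocol this is the usual information cost $\IC(\Pi,\mu)$.

We measure the size of the register by the number of bits needed to describe one step.

\begin{definition}\label{def:width}
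A memoryless protocol has \emph{width $b$ at precision $\epsilon$} if there are a set $\cP$ of states containing $\rho_0$ and a set $\cG$ of channels, each of size at most $2^b$, with the following property. The sender of each signal can choose $G_t\in\cG$ from her input and $\tau$ so that, in every execution of positive probability,
\[
\min_{p\in\cP}\Delta(\rho_t,p)\le\epsilon
\qquad\text{and}\qquad
\Delta(G_t(\rho_{t-1}),\rho_t)\le\epsilon .
\]
\end{definition}

For the registers that interest us, $b$ is logarithmic (Lemma~\ref{lem:width}).

\medskip
We now describe how to simulate one run. Replace each $F_t$ by $G_t$, write $G_{s\to t}=G_t\circ\dots\circ G_{s+1}$, and let $\sigma_t=G_{0\to t}(\rho_0)$. The receiver of signal $t$ forms a \emph{prediction} $p_t\in\cP$. This is the element with the least expected distance to $\rho_t$, given his input and $\tau$, under $\mu$. For $t\le0$ we set $G_t=\mathrm{id}$ and $p_t=\sigma_t=\rho_0$.

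Low leakage makes the predictions good on average. They cannot simply be trusted, because many small errors can add up, and on a common date that is how the protocol works. To detect this, define the \emph{defect} of a time window $W=(s,t]$ by
\[
\delta(W)=\Delta\big(G_{s\to t}(p_s),\,p_t\big).
\]
The parties \emph{open} $W$ by announcing $G_{s+1},\dots,G_t$ and $p_s,\dots,p_t$. Both can then compute $\delta(W)$, at a cost proportional to the length of $W$.

The subroutine below flags each window of a dyadic tree with probability $1-e^{-M\delta(W)}$. It opens a window only when one of its halves is flagged. Where small errors cancel, flags die out early. Where they add up, flags climb the tree.

Let $j_0=\lceil\log R\rceil$ and fix a shift $a$. For $0\le j\le j_0$, the windows of \emph{level} $j$ are $(a+i2^j,a+(i+1)2^j]$ with $i\in\mathbb Z$. A window is \emph{live} if its right end lies in $[1,R]$. Only live windows are ever flagged. A live window is \emph{maximal} if no larger live window contains it. The maximal windows are disjoint and cover $(0,R]$.

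\begin{framed}
\textbf{Protocol $\widetilde\Pi_E$}, estimating $\sigma_R$ with intensity $M$:
\begin{enumerate}
\item Draw $a$ uniformly from $\{0,\dots,2^{j_0}-1\}$.
\item For $t=1,\dots,R$, flag $W=(t-1,t]$ with probability $1-e^{-M\delta(W)}$, using the test of Lemma~\ref{lem:leaf}.
\item For $j=1,\dots,j_0$, consider each live window $W$ of level $j$, with halves $W_1,W_2$. If either half is flagged, open $W$ and flag it with probability
\[
\frac{1-e^{-M\delta(W)}}{1-e^{-M(\delta(W_1)+\delta(W_2))}}.
\]
\item If some maximal window is flagged, let $s$ be the left end of the earliest one and open $(s,R]$. Otherwise let $s=R$.
\item The last receiver takes $\hat\sigma=G_{s\to R}(p_s)$ as the estimate.
\end{enumerate}
All coins are fresh and public.
\end{framed}

Next we sample the measurement outcome. Number the outcomes $1,\dots,k$. For $1\le i<k$, the \emph{threshold} $Q_i(\sigma)$ is the probability that the measurement gives an outcome at most $i$ on the state $\sigma$. A precise estimate is needed only when a random number falls close to a threshold.

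\begin{framed}
\textbf{Protocol $\Pi_R$}, simulating one run with at most $J$ stages:

Draw a public $U$ uniformly from $[0,1]$. For $\ell=1,\dots,J$:
\begin{enumerate}
\item Run $\widetilde\Pi_E$ with $M=J2^\ell$, giving the estimate $\hat\sigma_\ell$.
\item If $\ell<J$ and some $Q_i(\hat\sigma_\ell)$ is within $2^{-\ell}$ of $U$, the last receiver announces ``Continue''.
\item Otherwise he announces the outcome $1+\#\{i:Q_i(\hat\sigma_\ell)<U\}$, and the run ends.
\end{enumerate}
\end{framed}

\begin{framed}
\textbf{Protocol $\Pi_C$}, simulating $\Pi$:

Follow $\Pi$, keeping its public coins and classical messages. Replace each run by $\Pi_R$, and append only the announced outcome to $\tau$.
\end{framed}

\begin{theorem}\label{thm:sim}
Let $\Pi$ be a memoryless protocol that always sends at most $T$ signals and whose measurements have at most $k$ outcomes. Let $N\ge\max\{2,n,k,T\}$, and suppose $\Pi$ has width $b\ge\log N$ at precision $N^{-3}$. Fix $\mu$, write $\Lambda=\Lambda(\Pi,\mu)$, and take $J=\lceil10\log N\rceil$.

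On every input, the classical protocol $\Pi_C$ reproduces the transcript of $\Pi$ within total variation distance $1/N$. Moreover,
\[
\IC(\Pi_C,\mu)\le\Lambda+O\big(kb^2\log^2N\big)\big(1+\sqrt{T\Lambda}\big).
\]
\end{theorem}

The accuracy holds even outside the support of $\mu$. Poor predictions make the simulation expensive, but they do not make it wrong. By hashing as in Ref.~\cite{BBCR}, we also obtain a bound on communication.

\begin{corollary}\label{cor:cc}
Suppose in addition that the only classical messages of $\Pi$ are measurement outcomes. Then a public-coin classical protocol reproduces its transcript within $2/N$ on every input, and sends $O(kb^2\log^3N)(1+\sqrt{T\Lambda})$ bits on average under $\mu$.
\end{corollary}

\section{Accounting for Signals in Appointment Scheduling}\label{sec:app}

A memoryless protocol is an \emph{$m$-mode coherent-state protocol} if $\rho_0$ is a coherent state of $m$ modes and each channel acts as $\ket v\mapsto\ket{Lv+c}$, with $\|L\|\le1$. This covers beamsplitters, phase shifts, displacements, loss, and the replacement of light by fresh light.

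Call a memoryless protocol \emph{clean} if its operations can be made isometric so that whatever a party retains, besides the register, is in a pure state determined by her input and $\tau$. This is what we mean by discarding nothing. For example, a protocol with pure $\rho_0$, unitary channels and rank-one measurements is clean. For a clean protocol, $\QIC$ refers to such an isometric form.

Let $\mu_0$ be the distribution in which the pairs $(x_i,y_i)$ are independent and uniform on $\{00,01,10\}$.

\begin{theorem}\label{thm:app}
Consider memoryless protocols that solve appointment scheduling with error at most $1/3$ on every input, send at most $T$ signals, and use measurements with $O(1)$ outcomes.
\begin{enumerate}
\item Let $1\le T\le n^2$. Suppose that $\Pi$ is a coherent-state protocol on $O(1)$ modes whose states have mean photon number $n^{O(1)}$, or that its register has dimension $O(1)$. Then
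\[
\Lambda(\Pi,\mu_0)=\Omega\Big(\min\Big\{n,\ \frac{n^2}{T\log^8n}\Big\}\Big).
\]
If $\Pi$ is clean, the same bound holds for $\QIC(\Pi,\mu_0)$.
\item Let $16n\le T\le n^{3/2}$. In an ideal set-up there is a clean two-mode coherent-state protocol, with mean photon number one per signal and threshold detectors, such that for every $\mu$,
\[
\Lambda(\Pi,\mu)\le\QIC(\Pi,\mu)=O\Big(\frac{n^2\log n}{T}\Big).
\]
\end{enumerate}
\end{theorem}

The first part allows any amount of classical communication, and it does not assume that dates are treated one at a time. The second part is there to show tightness. It uses the $AND$ subroutine of Ref.~\cite[Appendix~E]{TLL}, an optical version of a protocol of Jain, Radhakrishnan and Sen. We run it on the dates in order and stop at the first common one.

The main protocol of Ref.~\cite{TLL} is not clean, because Bob discards light. In terms of $\Lambda$ it lies on the same curve. With unit amplitude, $r\le\sqrt n$ rounds, a subsample of size $O(n/r)$ and a cap of $4n$ runs, it sends $O(nr)$ signals and has $\Lambda=O((n/r)\log n)$ under $\mu_0$ in the ideal set-up (Appendix~\ref{app:upper}).

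\section{Discussion}\label{sec:disc}

For memoryless protocols on a small register, each factor saved in leakage must be paid for by the same factor in signals, up to logarithms. Appointment scheduling achieves this rate. We have not optimized the logarithmic factors, and the lower bound is an asymptotic statement.

Three questions remain open. The first is whether the bound holds for $\QIC$ when light is discarded. Stored light could let a curious party predict later signals, whereas our predictions use only classical data. The second is whether it holds when the parties keep private records, or announce partial measurements in the middle of a run.

The third concerns the number of modes $m$. Our bound weakens as $m$ grows. Yet the Grover-based protocols of Ref.~\cite{TLL}, which interfere $r^2$ modes, also transmit about $nr$ modes in total for leakage $\widetilde O(n/r)$. We do not know whether interfering many modes can ever reduce this product polynomially.

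\appendix
\section*{Appendix}

\section{Information Leakage and Width}\label{app:leak}

The quantum information cost used in Ref.~\cite{TLL} is
\[
\QIC(\Pi,\mu)=\sum_i\big[I(C_i;X|YB_i)+I(C_i;Y|XA_i)\big],
\]
where all operations are isometric, $C_i$ is the $i$th message, and $A_i,B_i$ are the two memories.

\begin{lemma}\label{lem:clean}
A clean protocol satisfies $\Lambda(\Pi,\mu)\le\QIC(\Pi,\mu)\le2\Lambda(\Pi,\mu)$.
\end{lemma}

\begin{proof}
The receiver's memory consists of $\tau$ and a pure state determined by his input and $\tau$. Hence the term of $\QIC$ conditioned on the receiver equals the cost of the message. The sum of these terms is the classical input information cost $\mathrm{CIC}$ of Ref.~\cite{KLLR}. Lauri\`ere and Touchette proved that $\mathrm{CIC}\le\QIC\le2\,\mathrm{CIC}$~\cite[Main Result~1]{LT}.
\end{proof}

\begin{lemma}\label{lem:transcript}
The final transcript $\tau$ of a memoryless protocol satisfies $I(X;\tau|Y)+I(Y;\tau|X)\le\Lambda(\Pi,\mu)$.
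\end{lemma}

\begin{proof}
Expand $I(X;\tau|Y)$ by the chain rule along the protocol tree. Public coins and Bob's classical messages contribute zero. Alice's classical messages and outcomes contribute their costs. By data processing, an outcome announced by Bob contributes at most the cost of the signal he measured. We have used only messages received by Bob, each at most once. The other term is symmetric.
\end{proof}

\begin{lemma}\label{lem:width}
At precision $N^{-3}$, a protocol on a $d$-dimensional register has width $O(d^4\log N)$. An $m$-mode coherent-state protocol whose states have mean photon number $N^{O(1)}$ has width $O(m^2\log N)$.
\end{lemma}

\begin{proof}
Any subset of the unit ball of a real $D$-dimensional normed space contains an $\epsilon$-net of itself of size at most $(3/\epsilon)^D$. For the first claim, apply this to states in the trace norm and to channels in the induced norm, where $D\le d^4$.

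For the second, let $E$ bound the mean photon number. Every amplitude that occurs has $|v|\le\sqrt E$, so every channel that is used has $|c|\le2\sqrt E$. Coherent states satisfy $\Delta(\ket v,\ket{v'})=(1-e^{-|v-v'|^2})^{1/2}\le|v-v'|$. It therefore suffices to take nets of mesh $N^{-3}/(1+\sqrt E)$ for $v$, $c$ and $L$, the last in the operator norm.
\end{proof}

\section{Information Leakage Analysis for the Classical Simulation}\label{app:sim}

Call the messages sent inside $\Pi_R$ \emph{auxiliary}. Each will have at most $2b+1$ bits. We give its receiver a \emph{guess} of it, computed from his input and the public history, and call a wrong guess a \emph{miss}. In upper bounds we count every message used to open a window as a miss. We first bound the number of misses, and then convert that bound into one on information.

For fixed $x,y,\tau$ at the start of a run, put
\[
z_t=\Delta(\sigma_t,p_t),\qquad Z=\sum_{t=1}^Rz_t,\qquad\gamma=\max_i|\bar Q_i-Q_i(\sigma_R)|.
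\]
Here $\bar Q_i$ is the probability, in $\Pi$ under $\mu$, that the outcome is at most $i$, given $\tau$ and the input of the party who does not measure. When a conditioning event has probability zero, choose $p_t\in\cP$ and $\bar Q_i\in[0,1]$ arbitrarily. Note that $z_t=0$ for $t\le0$.

Channels do not increase trace distance. Together with the triangle inequality, this gives, for $s<t<u\le R$,
\begin{align}
\delta((s,u])&\le\delta((s,t])+\delta((t,u]),\label{eq:sub}\\
\delta((s,t])&\le z_s+z_t.\label{eq:ends}
\end{align}
The second inequality also holds for $t=R$, and $\delta((s,t])=z_t$ whenever $s\le0$. By \eqref{eq:sub}, the ratio in step~3 of $\widetilde\Pi_E$ is at most one.

\subsection{Flagging a single step}

\begin{lemma}\label{lem:leaf}
There is a public-coin test that flags $W=(t-1,t]$ with probability exactly $1-e^{-M\delta(W)}$. It uses at most five messages and has $O(bM\delta(W))$ expected misses.
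\end{lemma}

\begin{proof}
The sender of signal $t$ knows $u=G_t(p_{t-1})$, and its receiver knows $v=p_t$. Both states lie in the set $\cP\cup\{G(p):G\in\cG,\ p\in\cP\}$, which has at most $2^{2b+1}$ elements. Bourgain's theorem~\cite{Bou} states that every $q$-point metric space embeds in a finite-dimensional $\ell_1$ space with distortion $O(\log q)$. So there is a fixed map $\phi$ on this set with
\[
\Delta(u,v)\le\|\phi(u)-\phi(v)\|_1\le O(b)\,\Delta(u,v).
\]
Publicly cut each coordinate axis at the points of an independent Poisson process of intensity $M$. This partitions the set into cells. The states $u$ and $v$ fall in different cells with probability
\[
\pi=1-e^{-M\|\phi(u)-\phi(v)\|_1}\ge1-e^{-M\delta(W)}.
\]
The sender names the cell of $u$, and the receiver says whether it contains $v$. If it does not, they open $W$, using at most three messages, and flag it with probability $(1-e^{-M\delta(W)})/\pi$.

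The receiver guesses the cell of $v$, and the sender guesses the answer ``yes''. Misses occur only when the cells differ, so their expected number is at most $5\pi=O(bM\delta(W))$.
\end{proof}

\subsection{Analysis of the subroutine $\widetilde\Pi_E$}

\begin{lemma}\label{lem:est}
For all $x,y,\tau$, Protocol $\widetilde\Pi_E$ has the following properties.
\begin{enumerate}
\item It always gives $\Delta(\hat\sigma,\sigma_R)\le Z$.
\item For every $\xi>0$, $\Pr[\Delta(\hat\sigma,\sigma_R)>\xi]\le e^{-M\xi}$.
\item It sends $O(R^2)$ messages and has $O(bMZ)$ expected misses.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix the shift. Disjoint windows use disjoint coins, so their flags are independent. We claim that each live window $W$ is flagged with probability $1-e^{-M\delta(W)}$. At level $0$ this is Lemma~\ref{lem:leaf}. At a higher level, a half that is not live ends at a time at most $0$ and has defect zero. By induction, some half is flagged with probability $1-e^{-M(\delta(W_1)+\delta(W_2))}$. Step~3 then gives the claim.

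\emph{Accuracy.} Since $\sigma_R=G_{s\to R}(\sigma_s)$, we have $\Delta(\hat\sigma,\sigma_R)\le z_s\le Z$. List the maximal windows in time order as $V_1,V_2,\dots$. The first starts at a time at most $0$. By \eqref{eq:sub}, $z_s$ is at most the total defect of the maximal windows that end by time $s$, and these are all unflagged.

Let $i$ be least with $\delta(V_1)+\dots+\delta(V_i)>\xi$. If there is no such $i$, then $z_s\le\xi$. Otherwise $z_s>\xi$ requires $V_1,\dots,V_i$ to be all unflagged, which has probability at most $e^{-M\xi}$.

\emph{Cost.} By Lemma~\ref{lem:leaf} and \eqref{eq:ends}, step~2 has $O(bMZ)$ expected misses.

Charge each opening in step~3 to a flagged half, and the opening in step~4 to the earliest flagged maximal window. A window of level $j$ is charged at most once, for an interval of length at most $2^{j+1}$. For step~4 with $j<j_0$, this holds because the parent window ends after $R$. For $j=j_0$, it holds because $s>-2^{j_0}$ and $R\le2^{j_0}$. So the charge is at most $6\cdot2^j$ messages.

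Now average over the shift. A given time is an endpoint of level-$j$ windows with probability $2^{-j}$, and it is then an endpoint of two of them. By \eqref{eq:ends},
\[
\E\sum_{W\text{ live, level }j}\delta(W)\le2\cdot2^{-j}Z .
\]
A window is flagged with probability at most $M\delta(W)$, so each level is charged at most $12MZ$ in expectation. There are $j_0+1=O(b)$ levels.

Finally, there are $O(R)$ live windows, and each opening takes $O(R)$ messages.
\end{proof}

\subsection{Analysis of one run}

\begin{lemma}\label{lem:run}
For all $x,y,\tau$, the outcome of $\Pi_R$ is within total variation distance $(J+2k)2^{-J}$ of the outcome of measuring $\sigma_R$. The expected number of misses is $O(kbJ^2)(Z+\gamma)$.
\end{lemma}

\begin{proof}
Draw the coins of all stages in advance. Then every $\hat\sigma_\ell$ is defined, whether or not stage $\ell$ is reached, and it is independent of $U$. Call $\hat\sigma_\ell$ \emph{good} if it is within $2^{-\ell}$ of $\sigma_R$. By Lemma~\ref{lem:est}, this fails with probability at most $e^{-J}\le2^{-J}$. We use throughout that $|Q_i(\sigma)-Q_i(\sigma')|\le\Delta(\sigma,\sigma')$.

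The value $o^*=1+\#\{i:Q_i(\sigma_R)<U\}$ has exactly the required distribution. Suppose all estimates are good. A stop before stage $J$ then outputs $o^*$. So does a stop at stage $J$, unless $U$ is within $2^{-J}$ of some $Q_i(\sigma_R)$. This proves the first claim.

Stage $\ell\ge2$ is reached only if $\hat\sigma_{\ell-1}$ is not good or $U$ is within $4\cdot2^{-\ell}$ of some $Q_i(\sigma_R)$. Hence every stage $\ell\ge1$ is reached with probability at most $9k2^{-\ell}$. This event is independent of the coins of stage $\ell$. The expected number of misses inside the calls to $\widetilde\Pi_E$ is therefore at most
\[
\sum_{\ell=1}^J9k2^{-\ell}\cdot O(bJ2^\ell Z)=O(kbJ^2Z).
\]

It remains to guess the announcement that ends stage $\ell$. The listener applies the same rule with $\bar Q_i$ in place of $Q_i(\hat\sigma_\ell)$. The rule depends only on the position of $U$ relative to the points $Q_i$ and $Q_i\pm2^{-\ell}$. There are fewer than $3k$ of these, and by Lemma~\ref{lem:est} the substitution moves each by at most $Z+\gamma$. So the guess is wrong with probability at most $3k(Z+\gamma)$. Summing over the $J$ stages completes the proof.
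\end{proof}

\subsection{From leakage to prediction errors}

\begin{lemma}\label{lem:pinsker}
In an execution of $\Pi$ under $\mu$,
\[
\E\sum_{\mathrm{runs}}(Z+\gamma)\le3\sqrt{T\Lambda}+1 .
\]
\end{lemma}

\begin{proof}
Write $\epsilon=N^{-3}$. By Definition~\ref{def:width} and induction, $\Delta(\sigma_t,\rho_t)\le t\epsilon$ in every execution of positive probability.

Fix $\tau$ and a signal of cost $c_t$. Let $\bar\rho_t$ be its average state given $\tau$ and the receiver's input. Then $c_t=\E\,D(\rho_t\|\bar\rho_t)$, so the quantum Pinsker inequality gives $\E\,\Delta(\rho_t,\bar\rho_t)\le\sqrt{c_t/2}$. Draw a conditionally independent copy of $\rho_t$ and round it to $\cP$. This predicts $\rho_t$ with expected error at most $2\sqrt{c_t/2}+\epsilon$, and $p_t$ does at least as well. Thus
\[
\E[z_t\,|\,\tau]\le\sqrt{2c_t}+(t+1)\epsilon .
\]
Likewise, if the outcome of the run has cost $c$, then $\E[\gamma\,|\,\tau]\le\sqrt{c/2}+R\epsilon$.

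Sum these bounds with weights $\Pr[\tau\text{ is reached}]$. The signals have total weight at most $T$, and so do the runs. By Cauchy--Schwarz, the sum is at most $\sqrt{2T\Lambda}+\sqrt{T\Lambda/2}+(T^2+2T)\epsilon$. The last term is at most $1$.
\end{proof}

\subsection{$\IC$ for $\Pi_C$}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
\emph{Accuracy.} Fix any input, and couple $\Pi$ and $\Pi_C$ move by move while their transcripts agree. By Lemma~\ref{lem:run}, a run of length $R$ breaks the coupling with probability at most $(J+2k)2^{-J}+RN^{-3}$. The total is at most
\[
T(J+2k)2^{-J}+TN^{-3}\le13N^{-8}+N^{-2}\le1/N .
\]

\emph{Misses.} The quantity $\sum_{\rm runs}(Z+\gamma)$ is a function of the inputs and the final transcript, and it is at most $2T$. Its expectations in $\Pi$ and $\Pi_C$ therefore differ by at most $2T/N\le2$. By Lemmas~\ref{lem:run} and~\ref{lem:pinsker}, the expected number of misses in $\Pi_C$ under $\mu$ is
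\begin{equation}\label{eq:misses}
K=O(kbJ^2)\big(1+\sqrt{T\Lambda}\big).
\end{equation}
The number of auxiliary messages is always at most some $S=O(JT^2)$, and we take $S\ge2$.

\emph{Auxiliary messages.} The information cost of $\Pi_C$ is a sum over its messages. Each term is the information that the message gives about the sender's input, given the receiver's input and the public history.

Consider an auxiliary message that is missed with probability $\pi$ at a given history. By Fano's inequality its term is at most $h(\pi)+\pi(2b+1)$, where $h$ is the binary entropy. Also
\[
h(\pi)\le\pi\log S+\log\frac1{1-1/S}\le\pi\log S+\frac2S .
\]
So the auxiliary messages contribute at most $K(2b+1+\log S)+2=O(bK)+2$.

\emph{Original classical messages.} Let $\tau'$ be the final simulated transcript. The distribution of a classical message of $\Pi$ depends only on its sender's input and on the simulated transcript so far. Removing the rest of the public history from the conditioning can therefore only increase its term. By the chain rule, these messages contribute at most $I(X;\tau'|Y)+I(Y;\tau'|X)$.

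In the coupling above, let $D$ indicate whether $\tau'=\tau$. Then
\[
I(X;\tau'|Y)\le I(X;\tau|Y)+H(D)+n\Pr[\tau'\ne\tau]\le I(X;\tau|Y)+2,
\]
and symmetrically for $Y$. By Lemma~\ref{lem:transcript}, the contribution is at most $\Lambda+4$. Adding the two contributions and using \eqref{eq:misses} proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cc}]
Now every message of $\Pi_C$ is auxiliary, and it is determined by its sender's input, the public coins and the earlier messages. Extend the rules for messages and guesses arbitrarily to impossible histories, stopping after $S$ messages.

Starting from an agreed correct prefix, each party computes the rest of the conversation alone, using guesses for the incoming messages. The two continuations are correct up to the first miss, and they differ there. If no miss remains, they coincide and are correct.

The parties find the first difference by binary search, using public-coin equality tests of error $N^{-c}$ for a large constant $c$. This takes $O(\log^2N)$ bits. The sender of that message transmits it, and they repeat, for at most $S+1$ iterations. For large $c$, the probability that any test errs is at most $1/(N(S+1))$. The expected communication is then $(K+2)\cdot O(b+\log^2N)$, and \eqref{eq:misses} gives the claim.
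\end{proof}

\section{Information Leakage Analysis for Appointment Scheduling}\label{app:app}

\subsection{Lower bound}

We use the following known result~\cite{BJKS,Bra}, and recall its proof because the input distribution matters.

\begin{lemma}\label{lem:classical}
Every classical protocol that decides whether $x$ and $y$ intersect, with error at most $2/5$ on every input, has information cost $\Omega(n)$ under $\mu_0$.
\end{lemma}

\begin{proof}
Let $V$ denote the transcript and public coins. To compute $AND$, place the two input bits at date $j$ and draw $X_{<j}$ and $Y_{>j}$ publicly. Alice draws $X_{>j}$ and Bob draws $Y_{<j}$ privately, from their conditional distributions under $\mu_0$. This $AND$ protocol has error at most $2/5$. On the uniform distribution over $\{00,01,10\}$, its information cost is at most
\[
c_j=I(X_j;V|X_{<j},Y)+I(Y_j;V|Y_{>j},X).
\]
By the chain rule, the $c_j$ sum to the information cost of the original protocol.

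Let $P_{uv}$ be the distribution of the public view of the $AND$ protocol on input $(u,v)$, and let $d$ be the Hellinger distance. Correctness and the cut-and-paste property~\cite{BJKS} give
\[
\Omega(1)=d(P_{00},P_{11})=d(P_{01},P_{10})\le d(P_{01},P_{00})+d(P_{00},P_{10})=O(\sqrt{c_j}).
\]
Hence $c_j=\Omega(1)$ for every $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:app}, part 1]
Let $n$ be large and take $N=n^2$. By Lemma~\ref{lem:width}, the width is $O(\log n)$. Theorem~\ref{thm:sim} gives a classical protocol with error at most $1/3+1/N\le2/5$ on every input, including the intersecting ones. By Lemma~\ref{lem:classical},
\[
\Omega(n)\le\Lambda+O(\log^4n)\big(1+\sqrt{T\Lambda}\big),\qquad\Lambda=\Lambda(\Pi,\mu_0).
\]
So either $\Lambda=\Omega(n)$ or $T\Lambda=\Omega(n^2/\log^8n)$. The statement about $\QIC$ follows from Lemma~\ref{lem:clean}.
\end{proof}

\subsection{Upper bound}\label{app:upper}

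\begin{lemma}\label{lem:photon}
Consider a two-mode coherent-state protocol with at most $T\ge2$ signals and final transcript $\tau$. Fix an amplitude $v_0$, and let $E$ be the expected sum of $|v-v_0|^2$ over all signals $\ket v$ under $\mu$. Then
\[
\Lambda(\Pi,\mu)\le E\log T+4+I(X;\tau|Y)+I(Y;\tau|X).
\]
\end{lemma}

\begin{proof}
The cost of a signal is at most the entropy of its average state given the transcript so far. Displace this state by $-v_0$, and let $\bar n$ be its mean photon number. Its relative entropy to the two-mode thermal state with Boltzmann ratio $1/T$ is nonnegative. Hence its entropy is at most
\[
\bar n\log T+2\log\frac1{1-1/T}\le\bar n\log T+\frac4T .
\]
Summing over the signals gives $E\log T+4$. The costs of the classical messages and outcomes are terms in the chain-rule expansions of $I(X;\tau|Y)$ and $I(Y;\tau|X)$.
\end{proof}

Let $r$ be the largest even integer with $8nr\le T$, so that $2\le r\le\sqrt n$ and $r=\Theta(T/n)$. Put $\theta=\pi/(4r)$. The run in step~1 below is the subroutine of Ref.~\cite[Appendix~E]{TLL} with unit amplitude.

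\begin{framed}
\textbf{Protocol $\Pi_S$} on inputs $x,y\in\{0,1\}^n$, starting at date $i=1$:
\begin{enumerate}
\item Start the register with amplitude $(1,0)$ and make $r$ round trips. If $x_i=1$, Alice reflects the amplitude about the direction $(\cos\theta,\sin\theta)$ at each of her turns. If $y_i=1$, Bob negates its second component at each of his. Otherwise they pass the register on unchanged.
\item Alice measures both modes with threshold detectors and announces the result.
\item If the second mode clicks, output $i$. If the first mode clicks, go to the next date. If neither clicks, repeat this date.
\item Output $\emptyset$ when the dates are exhausted or $4n$ runs have been made.
\end{enumerate}
\end{framed}

\begin{proof}[Proof of Theorem~\ref{thm:app}, part 2]
If $x_i=0$, the amplitude stays at $(1,0)$. If $(x_i,y_i)=(1,0)$, it alternates between $(1,0)$ and $(\cos2\theta,\sin2\theta)$, and ends at $(1,0)$ because $r$ is even. If $x_i=y_i=1$, each round trip rotates it by $-2\theta$, and it ends at $(0,-1)$.

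So every run clicks with probability $1-1/e$, and every click is correct. The protocol errs only if $4n$ runs give fewer than $n$ clicks, which has probability $2^{-\Omega(n)}$. It sends at most $8nr\le T$ signals. It is clean, because its channels are unitary and the state left after the projective threshold measurement is determined by the announced outcome.

Apply Lemma~\ref{lem:photon} with $v_0=(1,0)$. Each signal on a date that is not common contributes at most $4\theta^2$ to $E$. At most one common date is visited, for $O(1)$ runs in expectation, and each signal there contributes at most $4$. Thus, for every $\mu$,
\[
E\le8nr\cdot4\theta^2+O(r)=O(n/r).
\]
The distribution of $\tau$ depends on the inputs only through the earliest common date, or its absence. So $I(X;\tau|Y)$ and $I(Y;\tau|X)$ are each at most $\log(n+1)$. Hence $\Lambda=O((n/r)\log n)=O(n^2\log n/T)$, and Lemma~\ref{lem:clean} gives the same bound for $\QIC$.
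\end{proof}

Lemma~\ref{lem:photon} also gives the estimate quoted in Section~\ref{sec:app} for the main protocol of Ref.~\cite{TLL}. Under $\mu_0$, each of its $O(nr)$ signals has amplitude within $\pi/(2r)$ of $(1,0)$, so $E=O(n/r)$. Its transcript depends on the inputs only through the $O(n/r)$ subsampled bits.

\end{document}
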